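# Sequential anomaly identification with observation control under generalized error metrics, uniformly in the number of sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential identification of anomalous data sources is studied under a sampling constraint, with control of either the generalized misclassification rate or the two generalized familywise error rates. Tsopelakos and Fellouris solved this problem to first order for a fixed number of sources. Here the number of sources $M$, the budget $K$, the error tolerance $k$ and the anomalous subset may all vary with the error level $\alpha$. For finitely many types of sources with finite Kullback–Leibler divergences, the optimal expected stopping time is determined to first order as $|\log\alpha|/k\to\infty$, with no restriction on the growth of $M$ or $K$. A budget imposed on average and a budget imposed at every instant lead to different constants, and both are computed. A single policy, which knows nothing about the anomalous subset, is shown to match the best policy that is told the number of anomalies of each type as a hint, whenever the optimal time is of larger order than $\log(1+M/k)$. A Gaussian example shows that, without this condition, no such policy need exist.

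## I. Introduction

Screening the links of a network, the bands of a spectrum or the genes of an organism requires testing many data sources, only some of which can be observed at any one time. At this scale it is natural to tolerate a few wrong decisions. The number of sources, the sampling budget and the tolerance can then all be large compared with $|\log\alpha|$, where $\alpha$ is the error level.

Song and Fellouris [2] developed the first-order theory of sequential multiple testing with such tolerances under full sampling. Tsopelakos and Fellouris treated sampling constraints with classical error rates in [3], and with generalized error rates in [1]. The main result of [1] is that, for fixed $M$, $K$ and $k$, the optimal expected stopping time is asymptotic to $|\log\alpha|$ divided by the value of a max-min problem, and that one policy attains it for every anomalous subset. Their lower bound assumes an $x\log x$ moment of the log-likelihood ratios. Their policy, in general, needs a moment of order greater than four and an integer budget. Later work gives second-order results under full sampling [4], and first-order results for composite hypotheses under classical error rates [5]. All these papers keep $M$ fixed.

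For growing $M$, Malloy and Nowak [6] and Xing and Fellouris [7] find the optimal average sample size among procedures that test each source separately. Castro [8] gives Gaussian lower bounds without that restriction. These results count observations. They do not determine the time to a decision when each source yields at most one observation per instant and all sources share a budget.

This paper makes the theory of [1] uniform in the size of the problem, for both error metrics.

1. We determine the optimal expected stopping time for every budget, both at a given anomalous subset and in the worst case over its relabelings (Theorem 6.2).
2. At a given anomalous subset, we also find the constant under a budget imposed at every instant (Theorem 6.2). It can be strictly larger than under an average budget.
3. We construct one policy that is optimal in the worst-case sense for all anomalous subsets, provided that $K\log(1+M/k)=o(M|\log\alpha|/k)$ (Theorem 6.1). For fixed $M$ it gives first-order optimality for every real $K$, without the moment assumptions of [1] (Corollary 6.1).
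4. We show that simultaneous optimality can be impossible outside this range (Theorem 7.1).

Several ingredients come from earlier work. Averaging over relabelings is used for bandit lower bounds in [9]. The trade-off between the two exponents of a binary test is classical [10], and its interaction with a deadline is studied in [11]. Pilot samples in sequential design go back to [12], and confirming a guess or starting again is the device of [13]. Our counting pilot is related to sequential thresholding [6], and our schedules follow [14], [15].

Section II states the problem and Section III introduces two optimization problems. Section IV gives the lower bounds, and Sections V and VI construct policies that attain them. Section VII treats Gaussian sources and Section VIII concludes. Proofs are in the appendices.

We write $[M]=\{1,\dots,M\}$, $x^+=\max\{x,0\}$, and $\triangle$ for symmetric difference. The relations $x\sim y$ and $x\lesssim y$ mean $x/y\to1$ and $\limsup x/y\le1$. "With high probability" means with probability tending to one.

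## II. Problem formulation

There are $M$ independent sources, divided into groups $S_1,\dots,S_G$. A source in $S_g$ generates iid observations, with density $f_{(g,1)}$ if it is anomalous and $f_{(g,0)}$ otherwise. Different groups may have the same densities. The model of [1] is the case of one source per group.

We call $c=(g,b)$ a *cell* and put $\bar c=(g,1-b)$. When the anomalous subset is $A$, the underlying measure is $\mathsf P_A$, the cell of source $i$ is $c(i)$, and the number of sources in cell $c$ is $m_c$.

A policy $(R,T,\Delta)$ takes, at time $n$, one observation from each source in a possibly empty set $R(n)$. This set is chosen using past data and independent randomization. At the almost surely finite stopping time $T$, the policy declares the set $\Delta$ anomalous.

### A. The sampling constraints

The constraint of [1], for real $K\in(0,M]$, is
$$\sum_{n=1}^T|R(n)|\le KT.\tag{1}$$
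For integer $K$ we also consider the stricter constraint
$$|R(n)|\le K\quad\text{for all }n\le T.\tag{2}$$

### B. The error constraints

We treat both metrics at once. The generalized misclassification problem has one index $j=1$, and we put $D^1=[M]$ for every $D\subseteq[M]$. The generalized familywise problem has $j\in\{1,2\}$, and we put $D^1=D$ and $D^2=[M]\setminus D$. In both problems we require
$$\mathsf P_B\big(|\Delta^j\cap(\Delta\triangle B)|\ge k_j\big)\le e^{-L_j}\quad\text{for all }B\subseteq[M]\text{ and all }j.\tag{3}$$
Thus $L_1=|\log\alpha|$ and $L_2=|\log\beta|$. We call the event in (3) a *violation of constraint $j$ under $B$*.

Let $\mathcal C$ be the class of policies satisfying (1) and (3), and $\mathcal C^\#$ the class satisfying (2) and (3). Let $\mathcal O(A)$ be the family of subsets with the same cell sizes as $A$. Define
$$\mathcal J_A=\inf_{\mathcal C}\mathsf E_A[T],\qquad \mathcal J^\#_A=\inf_{\mathcal C^\#}\mathsf E_A[T],\qquad \bar{\mathcal J}_A=\inf_{\mathcal C}\max_{B\in\mathcal O(A)}\mathsf E_B[T].$$
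The first quantity is the one studied in [1]. In the third, a policy may be tuned to the number of anomalies in each group, but not to their identities. It must still satisfy (3) for every subset.

We call $A$ *aligned* if it is a union of groups, in which case $\bar{\mathcal J}_A=\mathcal J_A$. Every $A$ becomes aligned after each $S_g$ is split into $S_g\cap A$ and $S_g\setminus A$.

### C. Assumptions

The only distributional assumption is
$$F_c:=\int f_c\log(f_c/f_{\bar c})\in(0,\infty)\quad\text{for every cell }c.\tag{4}$$
Put
$$k=\sum_jk_j,\quad L=\min_jL_j,\quad \lambda=\frac Lk,\quad a=\sqrt\lambda,\quad h=\log\Big(1+\frac Mk\Big),\quad h_c=\log\Big(1+\frac{m_c}k\Big).$$
We fix $G$, the densities and a number $\gamma>0$, and assume
$$k_j\ge\gamma k,\qquad L_j\le L/\gamma,\qquad M-k+1\ge\gamma M.\tag{5}$$
These conditions hold when $M$ is fixed and $|\log\alpha|/|\log\beta|$ has a positive finite limit, as in [1].

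Assumptions (4) and (5) are in force throughout. Unless stated otherwise, limits are taken along an arbitrary sequence of values of $(M,S_g,K,k_j,L_j,A)$ with $\lambda\to\infty$. The statements are therefore uniform in these parameters, and proofs may pass to subsequences. Constants $C$ depend only on the fixed quantities and on auxiliary parameters fixed within a proof.

## III. Two min-max optimization problems

### A. A single source

For $u,x\ge0$ define
$$\psi_c(s)=-\log\int f_c^sf_{\bar c}^{1-s},\qquad n_c(u,x)=\inf_{0<s<1}\frac{su+(1-s)x}{\psi_c(s)}.$$
To first order, $n_c(u,x)$ is the fixed sample size needed to confirm cell $c$ with failure probability $e^{-u}$ and false-confirmation probability $e^{-x}$.

**Lemma 3.1.**

(i) The function $n_c$ is continuous, nondecreasing and positively homogeneous, with $n_c(u,x)=n_{\bar c}(x,u)$ and $n_c(0,x)=x/F_c$. For every $\epsilon>0$ there is $C_\epsilon$ such that
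$$n_c(u+v,x+v)\le(1+\epsilon)n_c(u,x)+C_\epsilon v,\qquad u,x,v\ge0.\tag{6}$$

(ii) Fix $\delta>0$. If $u,x\to\infty$ and the integer $n$ satisfies $0\le n\le n_c(u,x)/(1+\delta)$, then
$$\int\min\{e^uf_c^{\otimes n},\,e^xf_{\bar c}^{\otimes n}\}\to\infty.$$

*Proof:* Appendix A.

### B. Optimization Problem I

**Definition 3.1.** A *design* for $A$ is a pair $D\subseteq[M]$, $y\in[0,\infty)^M$ such that $y_i=0$ on $D\triangle A$ and
$$\sum_{i\in U}y_i\ge L_j\quad\text{for all }j\text{ and all }U\subseteq D^j\text{ with }|U|=k_j.$$
It is *regular* if $\max_iy_i\le\lambda^2$ and, in each cell $c$, the sources outside $D\triangle A$ share a common value $y(c)$. If there are no such sources, we set $y(c)=0$. The *uniform design* has $D=A$ and $y^{\rm u}_i=L_j/k_j$ for $i\in A^j$.

Here $D$ is the intended decision and $y_i$ is the evidence to be collected on source $i$. Every design has $|D\triangle A|<k$. Put
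$$H_c(\sigma)=\inf\{x\ge0:n_c(h_c,x)\ge\sigma\},$$
$$Q(y)=\max_i\,n_{c(i)}\big(h_{c(i)},\,y_i+h_{\bar c(i)}\big),\qquad W(y,\sigma)=\sum_{i=1}^M\frac{\big(y_i+h_{\bar c(i)}-H_{c(i)}(\sigma)\big)^+}{F_{c(i)}}.$$
The quantity $Q(y)$ is the time needed by the slowest sources, and $W(y,0)$ is the total number of observations. The first problem is
$$\mathcal T_A=\min_{(D,y)}\max\{W(y,0)/K,\ Q(y)\}.\tag{7}$$
We write $\mathcal T^0_A$ for the value of (7) when every $h_c$ is replaced by zero.

### C. Optimization Problem II

Under (2), the order of the observations matters. The quantity $W(y,\sigma)$ is the work that must be completed before the last $\sigma$ instants. The second problem is
$$\mathcal T^\#_A=\inf_{(D,y)}\ \sup_{0\le\sigma\le Q(y)}\{\sigma+W(y,\sigma)/K\}.\tag{8}$$
Clearly $\mathcal T^0_A\le\mathcal T_A\le\mathcal T^\#_A\le2\mathcal T_A$. For $\kappa\ge1$, homogeneity and monotonicity of $n_c$ give
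$$H_c(\kappa\sigma)\ge\kappa H_c(\sigma),\qquad Q(\kappa y)\le\kappa Q(y),\qquad W(\kappa y,\kappa\sigma)\le\kappa W(y,\sigma).\tag{9}$$
Hence multiplying $y$ by $\kappa$ multiplies either objective by at most $\kappa$.

**Lemma 3.2.**

(i) Every design has $y_i\ge y_i^{\rm u}$ for at least $M-k+1$ sources.

(ii) We have $M\lambda/(CK)\le\mathcal T^0_A\le\mathcal T_A\le CM(\lambda+h)/K$ and $\mathcal T_A\ge h/C$.

(iii) For each $\delta>0$, some design with $\max_iy_i\le C_\delta\lambda$ minimizes $W(\cdot,0)$ within a factor $1+\delta$.

(iv) Restricting to regular designs changes $\mathcal T_A$ and $\mathcal T_A^0$ by a factor $1+o(1)$. The same holds for $\mathcal T_A^\#$ if $M/k\to\infty$.

(v) If $h=o(\lambda)$, then $\mathcal T_A\sim\mathcal T^0_A$. If $h=o(\mathcal T_A)$, then $\mathcal T^\#_A\sim\mathcal T_A$.

*Proof:* Appendix A.

**Remark 3.1.** In the misclassification problem one may take $D=A$ and average $y$ within cells. If every nonempty cell has at least $k$ sources, the uniform design is therefore optimal in both (7) and (8), and
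$$\mathcal T_A=\max\Big\{\frac1K\sum_c\frac{m_c(\lambda+h_{\bar c})}{F_c},\ \max_{c:\,m_c>0}n_c(h_c,\lambda+h_{\bar c})\Big\}.\tag{10}$$

**Remark 3.2.** In the misclassification problem, substituting $y_i=t\pi_iF_{c(i)}$, with sampling frequencies $\pi_i$, shows that $\mathcal T^0_A$ equals the approximation $|\log\alpha|/V(k,K,\boldsymbol F(A))$ of [1].

In the familywise problem, the constant $v_A$ of [1, Definition 4.1] optimizes over a list of choices of $D$, and the list can miss the best one. Take $M=4$, $k_1=3$, $k_2=K=1$, $\alpha=\beta$ and $A=\{1\}$, with divergences $1/2$ for source 1 and $1$ for the others. The design $D=\{1,2\}$, $y=(0,0,L,L)$ gives $\mathcal T^0_A\le2L$, whereas $L/v_A=3L$. We therefore use $\mathcal T^0_A$ throughout.

## IV. Universal asymptotic lower bounds

Let $\bar{\mathsf P}_A$ be the measure under which the anomalous subset is uniform on $\mathcal O(A)$.

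**Theorem 4.1.** Fix $\epsilon\in(0,1)$.

(i) For every sequence of policies in $\mathcal C$, we have $\bar{\mathsf P}_A(T\le(1-\epsilon)\mathcal T_A)\to0$.

(ii) For every sequence of policies in $\mathcal C^\#$, we have $\bar{\mathsf P}_A(T\le(1-\epsilon)\mathcal T^\#_A)\to0$.

*Proof:* Appendix B.

## V. A verification stage

### A. The stopping and decision criterion

A *stage* is specified by numbers $\hat y_c,\hat h_c\ge0$ and a local test for each source. The local test uses only fresh observations of that source. It either assigns the source to one of the two cells of its group or leaves it unassigned. We require
$$\mathsf P(\text{a given source of cell }\bar c\text{ is assigned to }c)\le e^{-\hat y_c-\hat h_{\bar c}}.\tag{11}$$
For a candidate decision $\Delta$, source $i$ has weight $\hat y_c$ if it is assigned to $c=(g,b)$ and $\mathbf 1\{i\in\Delta\}=b$. Otherwise it has weight zero. The stage *succeeds* if both of the following hold.

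(a) For each cell $c$, at most $2ke^{\hat h_{\bar c}}$ sources of its group are not assigned to $c$.

(b) There is a $\Delta$ such that, for every $j$, each $k_j$-subset of $\Delta^j$ has total weight at least $L_j+(6G+2)k$.

A successful stage outputs such a $\Delta$.

**Lemma 5.1.**

(i) Under every $\mathsf P_B$, the probability that the stage succeeds and its output violates constraint $j$ is at most $e^{-L_j-2}$.

(ii) Let $(D,y)$ be a regular design for a set $\hat A$, and suppose $\hat y_c\ge(1+1/a)y(c)$ and $\hat h_c\ge h_c(\hat A)$ for all $c$. For large $\lambda$, the stage succeeds whenever all but at most $k/\lambda^2$ of the sources outside $D\triangle\hat A$ are assigned to their cells under $\hat A$.

*Proof:* Appendix C.

### B. Three local tests

Put $u_c=\hat h_c+a$ and $x_c=\hat y_c+\hat h_{\bar c}+a$. For a given source, let $\ell_c(n)$ be the log-likelihood ratio of $f_c$ against $f_{\bar c}$ after $n$ observations, and let $\tau_c(v)=\inf\{n\ge0:\ell_c(n)\ge v\}$.

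- **Fixed test for $c$.** Take $\lfloor n_c(u_c,x_c)\rfloor+1$ observations. Assign $c$ if $\ell_c>x_c-u_c$.
- **Two-sided test.** Stop and assign $c$ as soon as $\ell_c\ge x_c$ for one of the two cells. Otherwise stop after $t^*=\lfloor\max_cn_c(u_c,x_c)\rfloor+1$ observations, and assign $c$ if $\ell_c>x_c-u_c$. The two terminal regions are disjoint, because $(x_c-u_c)+(x_{\bar c}-u_{\bar c})\ge0$.
- **Deadline test for $c$.** Fix an integer $q\ge1$ and put $v_r=rx_c/q$ for $0\le r\le q$. Let $d_r=\lfloor n_c(u_c,x_c-v_r)\rfloor+1$ for $r<q$, and $d_q=0$. Stop after $\min_r\{\tau_c(v_r)+d_r\}$ observations. Assign $c$ if $\ell_c>x_c-u_c$.

**Lemma 5.2.** Set $q=1$ for the first two tests. Each test assigns a source of cell $\bar c$ to $c$ with probability at most $(q+1)e^{-x_c}$. It fails to assign a source of cell $c$ to $c$ with probability at most $(q+1)e^{-u_c}$. In particular, (11) holds for large $\lambda$.

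*Proof:* Appendix C.

## VI. Asymptotically optimal policies

### A. One policy for all anomalous subsets

The policy repeats independent rounds until a stage succeeds. Each round consists of a pilot and a stage. At most $\lceil K\rceil$ sources are sampled per instant. Idle instants are appended to each phase, if needed, so that it uses at most $K$ observations per instant on average. Put $\psi_*=\min_c\psi_c(1/2)$.

**Type I round, used if $\lambda/h\ge\min\{M/K,M/k\}$.**

1. Sample each source $\lceil(h+a)/\psi_*\rceil$ times, and let $\hat A$ be the maximum likelihood estimate.
2. Choose a regular design $(D,y)$ for $\hat A$ that minimizes the objective of $\mathcal T^0_{\hat A}$ among regular designs. Set $\hat y_c=(1+1/a)y(c)$ and $\hat h_c=h$.
3. Leave the sources in $D\triangle\hat A$ unassigned. Give every other source the fixed test for its cell under $\hat A$.

**Type II round, used otherwise.**

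1. For each cell $c$, start with all sources of its group active and use fresh data. In each step, sample every active source once and deactivate those with $\ell_c\le-a$. Let $r_n$ be the number active after $n$ steps, and put $\omega_n=Me^{a-n\psi_*}$. Stop at $\nu=\min\{n:r_n+k\ge\omega_n\}$ and set $\hat h_c=\log(2\omega_{\nu-1}/k)$.
2. Set $\hat y_c=(1+1/a)L_j/k_j$, where $j$ is the constraint that covers sources declared to be in $c$. Give every source the two-sided test.

Let $T^*$ be the resulting stopping time.

**Theorem 6.1.** For large $\lambda$ this policy belongs to $\mathcal C$, and to $\mathcal C^\#$ if $K$ is an integer. It always satisfies $\mathsf E_A[T^*]=O(\mathcal T_A)$. If $h=o(\mathcal T_A)$, then
$$\max_{B\in\mathcal O(A)}\mathsf E_B[T^*]\sim\bar{\mathcal J}_A\sim\mathcal T_A.$$
In particular, this holds uniformly over all $A$ when $Kh=o(M\lambda)$.

*Proof:* Appendix C.

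### B. The optimal performance

The next theorem is the main result. It requires no relation between the growth of $M$, $K$ and $\lambda$.

**Theorem 6.2.** For both error metrics, as $\lambda\to\infty$:

(i) $\bar{\mathcal J}_A\sim\mathcal T_A$.

(ii) If the groups are split so that $A$ is aligned, then $\mathcal J_A\sim\mathcal T_A$ and, for integer $K$, $\mathcal J^\#_A\sim\mathcal T^\#_A$.

*Proof:* Appendix C.

**Corollary 6.1.** If $k\log(1+M/k)=o(L)$, and in particular if $M$ is fixed, then uniformly in $A$ and $K$,
$$\mathsf E_A[T^*]\sim\mathcal J_A\sim\mathcal T^0_A.$$

*Proof:* The value $\mathcal T^0_A$ does not depend on the grouping. Combine Lemma 3.2(v) with Theorems 6.1 and 6.2(ii). ∎

**Remark 6.1.** The growth condition in Corollary 6.1 is sharp. Consider the misclassification problem with one group, $|A|=\lfloor M/2\rfloor$ and $\lambda=O(h)$. By (10), $\bar{\mathcal J}_A\gtrsim(1+h/\lambda)\mathcal T^0_A$. Hence no policy attains $\mathcal T^0_B$ for all $B$.

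When every cell is large, the error levels may vanish arbitrarily slowly.

**Corollary 6.2.** If $m_c/k\to\infty$ for every cell, then Theorem 6.2(i) holds as $L\to\infty$, even if $\lambda$ stays bounded.

*Proof:* Appendix C.

## VII. The Gaussian case

Consider the misclassification problem with one group and densities $\mathcal N(0,1)$ and $\mathcal N(\sqrt2,1)$. Then $F_c=1$, $\psi_c(s)=s(1-s)$ and $n_c(u,x)=(\sqrt u+\sqrt x)^2$.

### A. The two sampling constraints differ

Let $A=\emptyset$ and $\rho=K/M$. For the nonempty cell, $H_c(\sigma)=((\sqrt\sigma-\sqrt h)^+)^2$. So (8) is the maximum of $(w+\sqrt h)^2+(\lambda-w^2)/\rho$ over $0\le w\le\sqrt\lambda$. Theorem 6.2 gives
$$\mathcal J_\emptyset\sim\max\Big\{\frac\lambda\rho,\ (\sqrt\lambda+\sqrt h)^2\Big\},\qquad
\mathcal J^\#_\emptyset\sim\begin{cases}\dfrac\lambda\rho+\dfrac h{1-\rho},&\rho\le\dfrac{\sqrt\lambda}{\sqrt\lambda+\sqrt h},\\[2mm](\sqrt\lambda+\sqrt h)^2,&\text{otherwise.}\end{cases}$$
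For $k=1$, $\alpha=1/M$ and $K=M/4$, these are asymptotic to $4\log M$ and $\frac{16}3\log M$, respectively.

### B. Simultaneous optimality can fail

**Theorem 7.1.** Let $k=1$, $\alpha=M^{-1/100}$, $K=M/100$ and $|A|=\lfloor M^{1/200}\rfloor$, with $M\to\infty$. Then
$$\bar{\mathcal J}_\emptyset\sim1.21\log M,\qquad\bar{\mathcal J}_A\sim1.5\log M.$$
However, every sequence of policies in $\mathcal C$ with $\mathsf E_\emptyset[T]\sim\bar{\mathcal J}_\emptyset$ satisfies
$$\max_{B\in\mathcal O(A)}\mathsf E_B[T]\gtrsim1.6\log M.$$

*Proof:* Appendix D.

## VIII. Conclusion

The first-order theory of [1] extends to any number of sources once the cell sizes enter both the workload and the time needed by the slowest sources. When the optimal time is of larger order than $\log(1+M/k)$, one policy is optimal under either sampling constraint. When it is of that order, the two constraints can have different constants, and a simultaneously optimal policy need not exist.

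Three questions remain open. One is the analogue of $\bar{\mathcal J}_A$ under (2) in the latter regime, for which Theorem 4.1 gives a lower bound. Another is the case of an unbounded number of source types. The third is the removal of (5). That condition excludes, for instance, the variants in [1] for $A=\emptyset$ and $A=[M]$ in which one error level is held fixed.

## Appendix A

### Proof of Lemma 3.1

(i) By (4), $\psi_c$ is concave on $[0,1]$, positive in the interior, and zero at the endpoints. Its one-sided slopes at $0$ and $1$ are $F_{\bar c}$ and $-F_c$. Hence $s/\psi_c(s)$ increases from $1/F_{\bar c}$, and $(1-s)/\psi_c(s)$ decreases to $1/F_c$. This gives $n_c(0,x)=x/F_c$.

It also shows that restricting $s$ to a suitable compact subinterval of $(0,1)$ increases the infimum by a factor of at most $1+\epsilon$. Since $1/\psi_c$ is bounded there, (6) follows. Monotonicity, homogeneity and symmetry are immediate, and continuity follows from monotonicity and (6).

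(ii) Write $n_*=n_c(u,x)$, so that $n_*\ge\max\{u/F_{\bar c},x/F_c\}$. Along a subsequence, $(u,x)/n_*\to(u_0,x_0)$ with $n_c(u_0,x_0)=1$. We claim that some density $f$ satisfies
$$\mathrm{KL}(f\|f_c)\le u_0,\qquad \mathrm{KL}(f\|f_{\bar c})\le x_0.$$
If $u_0=0$ take $f=f_c$, and if $x_0=0$ take $f=f_{\bar c}$.

Otherwise take $f\propto f_c^sf_{\bar c}^{1-s}$. Both divergences are continuous in $s\in[0,1]$, by (4) and dominated convergence. So for some $s\in(0,1)$ they equal $\kappa u_0$ and $\kappa x_0$ with a common $\kappa$. The identity $s\,\mathrm{KL}(f\|f_c)+(1-s)\mathrm{KL}(f\|f_{\bar c})=\psi_c(s)$ gives $1=n_c(u_0,x_0)\le1/\kappa$, which proves the claim.

For iid $X_l$ with density $f$, the integral in the lemma equals
$$\mathsf E\exp\min\Big\{u-\sum_{l\le n}\log\frac f{f_c}(X_l),\ \ x-\sum_{l\le n}\log\frac f{f_{\bar c}}(X_l)\Big\}.$$
If $u_0=0$, the first entry is $u$. Otherwise it is at least $n_*(\delta u_0/(1+\delta)-o_P(1))$, by the law of large numbers. So it tends to infinity in probability, and the same holds for the second entry. ∎

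### Proof of Lemma 3.2

Write $\|y\|=\sum_iy_i/F_{c(i)}$, so that $W(y,0)=\|y\|+W(0,0)$. By (5), $\lambda\le L_j/k_j\le C\lambda$.

(i) Put $p_j=(|D^j|-k_j+1)^+$. If $p_j>0$, let $\vartheta_j$ be the $k_j$-th smallest value of $y$ on $D^j$. Then $\vartheta_j\ge L_j/k_j$, and at least $p_j$ sources of $D^j$ have $y_i\ge\vartheta_j$. These sources lie outside $D\triangle A$, hence in $A^j$. Finally, $\sum_jp_j\ge M-k+1$.

(ii) By (i) and (5), every design has $\|y\|\ge M\lambda/C$. The uniform design gives the upper bound. The largest cell has $h_c\ge h/(2G)$, and $Q(y)\ge h_c/F_{\bar c}$ for that cell.

(iii) By (i), every design satisfies
$$W(y^{\rm u},\sigma)\le W(y,\sigma)+Ck\lambda\quad\text{for all }\sigma\ge0.\tag{12}$$
So the uniform design works if $k\le\eta M$, for a small $\eta=\eta(\delta)$.

Suppose $k>\eta M$, and take a design minimizing $\|y\|$. By minimality, $y\le\vartheta_j$ on $D^j$ if $p_j>0$, and $y=0$ on $D^j$ if $p_j=0$. Also $p_j\vartheta_j\le CM\lambda$. Some index $j$ has $p_j\ge\gamma M/2$, and hence $\vartheta_j\le C\lambda$.

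Let $Z$ be a large constant. We are done unless there is a second index $j'$ with $\vartheta_{j'}>Z\lambda$, in which case $p_{j'}\le Ck/(\eta Z)$. Then set $y=0$ on $D^{j'}$, and move $p_{j'}$ sources from $D^{j'}$ to $D^j$. Constraint $j'$ becomes vacuous. Every sum in constraint $j$ is at least
$$L_j-Cp_{j'}\lambda\ge L_j\big(1-C/(\eta Z)\big).$$
For large $Z$, multiplying $y$ by $1+\delta$ gives the required design.

(iv) Take a nearly optimal design $y$. If $\max_iy_i>\lambda^2$, then $Q(y)\ge\lambda^2/C$. Replace $y$ by the design $y'$ of (iii). By (6),
$$Q(y')\le(1+\delta)Q(0)+C_\delta\lambda\le(1+\delta+o(1))Q(y).$$
The same argument applies with all $h_c=0$. For (8), take $y'=y^{\rm u}$ and use (12), the relation $k\lambda=o(K\mathcal T_A)$, and the fact that $W$ is nonincreasing in $\sigma$.

Now average the entries over the sources of each cell outside $D\triangle A$. By convexity and symmetry, this preserves feasibility and increases neither $Q$ nor $W(\cdot,\sigma)$. Finally let $\delta\to0$.

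(v) By (6), $\mathcal T_A\le(1+\epsilon)\mathcal T^0_A+C_\epsilon Mh/K$. With (ii), this gives the first claim.

For the second, take an optimal design in (7). For $\sigma\le Q(y)$ put $\sigma'=(\sigma-C_\epsilon h)^+/(1+\epsilon)$. By (6), $H_c(\sigma)\ge F_c\sigma'$. Each number $t_i=(y_i+h_{\bar c(i)})/F_{c(i)}$ is at most $\mathcal T_A$, so $(t_i-\sigma')^+\le t_i(1-\sigma'/\mathcal T_A)$. Summing over $i$ gives
$$\sigma+W(y,\sigma)/K\le\sigma+\mathcal T_A-\sigma'\le(1+\epsilon)\mathcal T_A+C_\epsilon h.\qquad∎$$

## Appendix B

### Proof of Theorem 4.1

We show that a policy that stops early without a violation yields a design whose cost is below the optimum.

Let $t=\lfloor(1-\epsilon)\mathcal T_A\rfloor$ in part (i), and $t=\lfloor(1-\epsilon)\mathcal T^\#_A\rfloor$ in part (ii). Then $Ma=o(Kt)$ by Lemma 3.2(ii). We also use $kh\le M$. Pass to a subsequence on which each of $m_c/k$, $t/\lambda$ and $t/h$ is either bounded or tends to infinity. Call a cell *large* if $m_c/k\to\infty$, and *small* otherwise.

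Let $B$ be the true subset, uniform on $\mathcal O(A)$. Cells now refer to $B$. Let $E$ be the event that $T\le t$ and no constraint is violated under $B$. On $E$ we have $|\Delta\triangle B|<k$. By (3), it suffices to prove $\bar{\mathsf P}_A(E)\to0$.

We may assume that each source has an infinite iid list of observations, which the policy reads in order. Given $B$ and the history at a stopping time, the unread entries are independent and have their original laws. Let $\ell_i(n)$ be the log-likelihood ratio of $f_{c(i)}$ against $f_{\bar c(i)}$ for the first $n$ entries of list $i$.

Fix a small $\delta>0$, and put $q=\lceil1/\delta\rceil$ and $\Sigma=\{\lfloor rt/q\rfloor:0\le r\le q\}$. Let $N_i^\sigma$ be the number of observations of source $i$ up to time $\min\{T,t-\sigma\}$. Define
$$\ell_i^*=\min_{\sigma\in\Sigma}\ell_i(N_i^\sigma+\sigma),\qquad z_i=\ell_i^*+h_{c(i)}-h_{\bar c(i)}.$$

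**Step 1: a change of measure.** Let $\mathcal U_j$ be the family of sets $U$ such that $|U|\le k$, $U$ is disjoint from $\Delta\triangle B$, and $\Delta$ violates constraint $j$ under $B\triangle U$. We claim that
$$\bar{\mathsf E}_A\Big[\mathbf 1_E\sum_{U\in\mathcal U_j}e^{-\sum_{i\in U}z_i}\Big]\le e^{Ck-L_j}.\tag{13}$$

Fix $B$ and $U$. The event $E_{B,U}=E\cap\{U\in\mathcal U_j\}$ is determined at time $T$. On it, at most $N_i^\sigma+\sigma$ entries of list $i$ have been read, for every $\sigma$. The likelihood ratio of further entries has conditional mean one. Wald's likelihood ratio identity therefore gives, for any choice of $\sigma_i\in\Sigma$,
$$\mathsf E_B\Big[\mathbf 1_{E_{B,U}}\prod_{i\in U}e^{-\ell_i(N_i^{\sigma_i}+\sigma_i)}\Big]=\mathsf P_{B\triangle U}(E_{B,U}).$$
Summing over these choices gives
$$\mathsf E_B\big[\mathbf 1_{E_{B,U}}e^{-\sum_{U}\ell_i^*}\big]\le(q+1)^k\,\mathsf P_{B\triangle U}(E_{B,U}).$$

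Let $m_c+e_c$ be the cell sizes of $B'=B\triangle U$, so that $|e_c|\le k$ and $\sum_ce_c=0$. If $e_c>0$, then $m_c+r\ge(m_c+k)r/k$ for $r\le e_c$, and so $(m_c+e_c)!/m_c!\ge e^{-k}(m_c+k)^{e_c}$. If $e_c\le0$, this holds without the factor $e^{-k}$. Hence
$$e^{\sum_U(h_{\bar c(i)}-h_{c(i)})}=\prod_c(m_c+k)^{e_c}\le e^{Gk}\frac{|\mathcal O(B)|}{|\mathcal O(B')|}.$$
The left side of (13) is thus at most
$$e^{Ck}\sum_{B'}\frac1{|\mathcal O(B')|}\sum_{U}\mathsf P_{B'}(E_{B'\triangle U,U}),$$
where the inner sum is over $|U|\le k$ with $B'\triangle U\in\mathcal O(A)$.

On $E_{B'\triangle U,U}$, constraint $j$ is violated under $B'$, and $U\subseteq\Delta\triangle B'$ with $|\Delta\triangle B'|\le2k$. So the inner sum is at most $4^ke^{-L_j}$. At most $(2k+1)^G$ families $\mathcal O(B')$ occur. This proves (13).

Since $k=o(L)$, Markov's inequality shows that on $E$, outside an event of vanishing probability,
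$$\sum_{U\in\mathcal U_j}e^{-\sum_Uz_i}\le e^{-(1-\delta)L_j}\quad\text{for all }j.\tag{14}$$
From now on we work on $E$ and discard finitely many events of vanishing probability.

**Step 2: a design.** For a large cell $c$, define
$$\Phi_c(\theta)=\sum_{i:\,c(i)=c}\min\{1,e^{\theta-z_i}\},$$
and let $\theta_c$ solve $\Phi_c(\theta_c)=2k$. Put $w_i=0$ on $\Delta\triangle B$. For the other sources, put $w_i=\theta_{c(i)}$ in large cells and $w_i=z_i$ in small cells. We claim that
$$\sum_{i\in U_0}w_i\ge(1-\delta)L_j\quad\text{whenever }U_0\subseteq\Delta^j,\ |U_0|=k_j.\tag{15}$$

Suppose numbers in $[0,1]$ have sum at least $k$, and let $l\le k$. Summing over distinct indices one at a time shows that their $l$-th elementary symmetric polynomial is at least $k(k-1)\cdots(k-l+1)/l!\ge1$. Apply this to the terms of $\Phi_c(\theta_c)$ that come from correctly classified sources, whose sum is at least $k$. It follows that the sum of $e^{-\sum_Uz_i}$ over the $l$-subsets $U$ of those sources is at least $e^{-l\theta_c}$.

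Now consider all sets of correctly classified sources that agree with $U_0\setminus(\Delta\triangle B)$ on the small cells and have as many elements as it does in each large cell. All of them belong to $\mathcal U_j$. Together they contribute at least $e^{-\sum_{U_0}w_i}$ to (14), which proves (15).

Thus $(\Delta,w^+/(1-\delta))$ is a design for $B$. Taking $U_0$ among the correctly classified sources of one large cell gives
$$\theta_{c(i)}\ge(1-\delta)y_i^{\rm u}>a\quad\text{for every }i\text{ in a large cell.}\tag{16}$$

**Step 3: an upper bound on $\theta_c$.** Let $\mu_c^\sigma$ be the average of $\ell_i(N_i^\sigma)^+$ over cell $c$. We claim that, for large $c$ and $\sigma\in\Sigma$, with high probability
$$\theta_c+h_{\bar c}<(1+\delta)\mu_c^\sigma+x,\qquad x:=\max\{H_c((1+\delta)\sigma),\,a\}.\tag{17}$$

At least $\delta m_c/(1+\delta)$ sources of the cell have $\ell_i(N_i^\sigma)\le(1+\delta)\mu_c^\sigma$. Call this set $\Gamma$. Let $\zeta_i$ be the log-likelihood ratio of the next $\sigma$ entries of list $i$. Then
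$$\Phi_c\big((1+\delta)\mu_c^\sigma+x-h_{\bar c}\big)\ge\sum_{i\in\Gamma}\min\{1,e^{x-h_c-\zeta_i}\}.$$
Given $B$ and the history at time $\min\{T,t-\sigma\}$, the terms on the right are independent and lie in $[0,1]$. Their total mean is
$$|\Gamma|e^{-h_c}\int\min\{e^{h_c}f_c^{\otimes\sigma},e^xf_{\bar c}^{\otimes\sigma}\}.$$
We have $m_ce^{-h_c}\ge k/2$, and the integral diverges by Lemma 3.1(ii). By Chebyshev's inequality, the sum exceeds $2k$ with high probability. This proves (17).

Given $B$, the observations read from one cell, listed in order of reading, form an initial segment of an iid sequence. On $E$ there are at most $Kt$ of them. Also, Ville's inequality gives $\mathsf E_B[\sup_n(-\ell_i(n))]\le1$. The strong law of large numbers therefore yields
$$\sum_c\frac{m_c\mu_c^\sigma}{F_c}\le\sum_iN_i^\sigma+o_P(Kt),\qquad\sigma\in\Sigma.\tag{18}$$

**Step 4: proof of (i).** In a small cell, $w_i^++h_{\bar c(i)}\le\ell_i(N_i^0)^++2h$. The small cells contain $O(k)$ sources. So (17) and (18) with $\sigma=0$ give
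$$W(w^+,0)\le(1+2\delta)Kt.\tag{19}$$
For $\sigma=t$ we have $\mu_c^t=0$. Hence (16) and (17) give
$$n_c(h_c,\theta_c+h_{\bar c})\le(1+\delta)t\quad\text{for large }c.\tag{20}$$
The quantity $n_c(h_c,h_{\bar c})=n_{\bar c}(h_{\bar c},h_c)$ is bounded if both cells are small. Together with (20), this gives $Q(0)\le(1+\delta)t$.

Suppose first that $t/\lambda\to\infty$. Take the design $y$ of Lemma 3.2(iii). By (19), (6) and the bound on $Q(0)$,
$$W(y,0)\le(1+C\delta)Kt,\qquad Q(y)\le(1+C\delta)t,\tag{21}$$
where $C$ does not depend on $\delta$.

Suppose next that $t=O(\lambda)$. Put $\xi_i=|\ell_i(t)-F_{c(i)}t|$ in small cells and $\xi_i=0$ in large cells. The $L^1$ law of large numbers gives $\sum_i\xi_i=o_P(kt)=o_P(L)$. By (15), $y_i=(w_i-\xi_i)^+/(1-2\delta)$ defines a design with $D=\Delta$. In a small cell $c$ we have $h_c=O(1)$ and $\ell_i^*\le\ell_i(t)$, so
$$(w_i-\xi_i)^++h_{\bar c}\le\max\{F_ct+h_c,\ h_{\bar c}\}.$$
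With (6), (19), (20) and the bound on $Q(0)$, this again gives (21).

For small $\delta$, (21) contradicts the definition of $\mathcal T_B=\mathcal T_A$. Hence $\bar{\mathsf P}_A(E)\to0$.

**Step 5: proof of (ii).** If $t/h\to\infty$, the claim follows from (i) and Lemma 3.2(v). So assume $t=O(h)$.

Use the design of Step 4 if $t=O(\lambda)$, and the uniform design otherwise. By (16) and Step 4, there is $\kappa=1+O(\delta)$, with $\kappa\ge1+\delta$, such that $Q(y)\le\kappa t$ and $y_i\le\kappa\theta_{c(i)}$ in large cells. Since $y_i+h_{\bar c(i)}\le CQ(y)=O(h)$, the small cells contribute $O(kh)=o(Kt)$ to $W$.

Constraint (2) gives $\sum_iN_i^\sigma\le K(t-\sigma)$. Hence (9), (17) and (18) yield
$$W(y,\kappa^2\sigma)\le\kappa^2K(t-\sigma)+\delta Kt,\qquad\sigma\in\Sigma.$$
The function $W(y,\cdot)$ is nonincreasing, and the gaps of $\Sigma$ are at most $\delta t+1$. So the objective in (8) is at most $(1+O(\delta))t$. This is a contradiction for small $\delta$. ∎

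## Appendix C

We use two standard facts.

- For a random walk with integrable increments of mean $F>0$, the first passage time over $v$, divided by $v$, converges to $1/F$ in $L^1$ [16, Ch. 3].
- Jobs of integer lengths $t_i$ can be scheduled, with interruptions, on $p$ machines in $\max\{\max_it_i,\lceil\sum_it_i/p\rceil\}$ instants, with no job on two machines at once [14]. We use this schedule whenever sample sizes are fixed in advance.

### Proof of Lemma 5.1

(i) Suppose that the stage succeeds and $k_j$ sources in $\Delta^j$ are misclassified. Let $l_c$ be the number of these $k_j$ sources that are assigned to $c$ in agreement with $\Delta$. They belong to cell $\bar c$. By (b),
$$\sum_cl_c\hat y_c\ge L_j+(6G+2)k.$$
Consider the first $\lfloor3ke^{\hat h_{\bar c}}\rfloor$ sources of cell $\bar c$ in index order, or the whole cell if it is smaller. At least $l_c$ of them are assigned to $c$. This is clear for the whole cell, and otherwise it follows from (a) and $l_c\le k$.

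By (11) and independence, for a given vector $(l_c)$ this has probability at most $\prod_c(3ke^{-\hat y_c})^{l_c}/l_c!$. Summing over the vectors gives at most $e^{6Gk}e^{-L_j-(6G+2)k}\le e^{-L_j-2}$.

(ii) At most $m_{\bar c}(\hat A)+2k\le2ke^{\hat h_{\bar c}}$ sources of the group are not assigned to $c$, so (a) holds. With $\Delta=D$, every sum in (b) is at least
$$(1+1/a)(L_j-k)\ge L_j+(a-2)k.$$
So (b) holds once $a\ge6G+4$. ∎

### Proof of Lemma 5.2

Drop the subscript $c$ from $u,x,\ell,\tau,\psi$. Let $0\le v\le x$, and let $d>n_c(u,x-v)$ be an integer. Choose $s$ with $d\psi(s)\ge su+(1-s)(x-v)$.

Under $f_{\bar c}$, a change of measure gives $\mathsf E[e^{s\ell(\tau(v))};\tau(v)<\infty]\le e^{-(1-s)v}$. The strong Markov property and the Chernoff bound then give
$$\mathsf P_{\bar c}\big(\tau(v)<\infty,\ \ell(\tau(v)+d)>x-u\big)\le e^{-s(x-u)-(1-s)v-d\psi(s)}\le e^{-x},$$
$$\mathsf P_c\big(\ell(\tau(v)+d)\le x-u\big)\le e^{(1-s)(x-u-v)-d\psi(s)}\le e^{-u}.$$
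Ville's inequality gives $\mathsf P_{\bar c}(\tau(x)<\infty)\le e^{-x}$. It also shows that, under $f_c$, the opposite boundary of the two-sided test is crossed with probability at most $e^{-x_{\bar c}}\le e^{-u}$. A union bound completes the proof, with $v=0$ for the first two tests and $v=v_0,\dots,v_{q-1}$ for the third. ∎

One consequence is used repeatedly. Suppose $\hat h_c\ge h_c$ for the true cell sizes. Then the expected number of sources that are tested for their true cell but not assigned to it is at most $Cke^{-a}$. By Markov's inequality,
$$\text{this number is at most }k/(2\lambda^2)\text{ with high probability.}\tag{22}$$

### Proof of Theorem 6.1

We show that a round succeeds with high probability and that its mean length is $O(\mathcal T_A)$. We also show that its mean length is $\lesssim\mathcal T_A$ when $h=o(\mathcal T_A)$.

**Type I.** Here $h\le\lambda$. The Chernoff bound gives $\mathsf E_A|\hat A\triangle A|\le Me^{-h-a}\le ke^{-a}$. So $|\hat A\triangle A|\le k/(2\lambda^2)$ with high probability. Success follows from (22) and Lemma 5.1(ii).

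By (6), Lemma 3.2(iv) and the fixed schedule, the length of the round is at most
$$(1+\epsilon+o(1))\mathcal T^0_{\hat A}+C_\epsilon M(h+a)/K.\tag{23}$$
This is $O(M\lambda/K)=O(\mathcal T_A)$ for every value of $\hat A$.

Suppose $|\hat A\triangle A|\le k/\lambda^2$. Take a nearly optimal regular design for $\mathcal T^0_A$, set it to zero on $\hat A\triangle A$, and multiply it by $1+1/a$. The result is a design for $\hat A$. Hence $\mathcal T^0_{\hat A}\le(1+o(1))\mathcal T^0_A$.

Now assume $h=o(\mathcal T_A)$. If $\lambda=O(h)$ along a subsequence, then $M/k\to\infty$, so the Type I condition forces $M/K=O(1)$. Lemma 3.2(ii) then gives $\mathcal T_A=O(h)$, a contradiction. Thus $h=o(\lambda)$, and (23) shows that the mean length is $\lesssim\mathcal T_A$.

**Type II.** Here $\lambda<hM/k$, so $M/k\to\infty$. In the pilot, $\nu\ge1$ and $\omega_{\nu-1}>k$. Hence $\nu=O(h+a)$ and $0<\hat h_c\le h+a+1$. The pilot uses at most $\sum_n\min\{M,\omega_n\}=O(Ma)$ observations per cell. Its length is therefore $O(h+Ma/K)$.

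A source of cell $c$ is ever deactivated with probability at most $e^{-a}$. So with high probability $r_n\ge m_c/2$ for all $n$. On that event $2\omega_{\nu-1}>m_c+k$, which means $\hat h_c\ge h_c$. Success follows from (22) and Lemma 5.1(ii), applied to the uniform design for $A$.

We next bound the mean of $\hat h_c$. A source of cell $\bar c$ survives $n$ steps with probability at most $e^{a/2-n\psi_*}$. So the number of such survivors has mean and variance at most $\omega_n/4$. If $\omega_n\ge2(m_c+k)$, the event $\nu=n$ requires at least $\omega_n/2$ of them, which has probability at most $4/\omega_n$. Since $\omega_n$ is geometric,
$$\mathsf E_A[\hat h_c]\le h_c+C+\sum_{n:\,\omega_n\ge2}\frac{4\log\omega_n}{\omega_n}\le h_c+C.$$

In the stage, source $i$ takes at most $\tau_{c(i)}(x_{c(i)})$ observations. By the first standard fact and (12), the expected total is at most
$$(1+o(1))W(y^{\rm u},0)+O(Ma)\le(1+o(1))K\mathcal T_A.$$
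At each instant we sample $\lceil K\rceil$ unfinished sources, or all of them if fewer remain. The latter happens at most $t^*=O(\lambda+h)$ times. The mean length of the round is thus at most
$$(1+o(1))\mathcal T_A+O(\lambda+h)=O(\mathcal T_A).$$
If $h=o(\mathcal T_A)$, then $M/K\to\infty$. Indeed, if $M/K$ were bounded, $\lambda<hM/K$ and Lemma 3.2(ii) would give $\mathcal T_A=O(h)$. So $\lambda+h=o(\mathcal T_A)$, as required.

**Repeating the rounds.** For large $\lambda$, a round succeeds with probability at least $1/2$ under every subset. By Lemma 5.1(i), the policy violates constraint $j$ with probability at most $2e^{-L_j-2}$. The sampling constraints hold by construction. By Wald's identity, $\mathsf E_A[T^*]$ is the mean length of a round divided by its success probability. The bounds above are uniform over $\mathcal O(A)$, and Theorem 4.1 gives the matching lower bound. ∎

### Proof of Theorem 6.2

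The lower bounds follow from Theorem 4.1. If $h=o(\mathcal T_A)$, the upper bounds follow from Theorem 6.1 and Lemma 3.2(v). So assume $\mathcal T_A=O(h)$, which implies $M/k\to\infty$.

Take a nearly optimal regular design $(D,y)$ for (7) or for (8), as appropriate, and put $y'=(1+1/a)y$. Run one stage with $\hat y_c=y'(c)$ and $\hat h_c=h_c$. If it fails, run the policy of Theorem 6.1.

Under every subset, constraint $j$ is violated with probability at most $3e^{-L_j-2}\le e^{-L_j}$. In each case below, (22) and Lemma 5.1(ii) show that the first stage succeeds with high probability under every subset in $\mathcal O(A)$. The second policy then adds $o(\mathcal T_A)$ to the mean time. It remains to bound the length of the first stage.

For every cell,
$$n_c(h_c,y'(c)+h_{\bar c})\le Q(y').\tag{24}$$
For an empty cell this follows from the symmetry of $n_c$. Moreover $|D\triangle A|<k$ and $\max_iy_i'=O(h)$. So, uniformly in $\sigma$,
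$$\sum_i\frac{(x_{c(i)}-H_{c(i)}(\sigma))^+}{F_{c(i)}}\le W(y',\sigma)+O(Ma+kh)=W(y',\sigma)+o(K\mathcal T_A).\tag{25}$$

**Constraint (1).** Run the two-sided tests of all sources in parallel, and then wait until (1) holds. This stage depends on $A$ only through its cell sizes. Its length is at most
$$\max\Big\{t^*,\ \frac1K\sum_i\tau_{c(i)}(x_{c(i)})\Big\}+1,$$
where each passage time refers to the data of source $i$. By (6) and (24), $t^*\lesssim\mathcal T_A$. The sum differs from $\sum_ix_{c(i)}/F_{c(i)}$ by $o(K\mathcal T_A)$ in $L^1$. By (25) with $\sigma=0$, the mean length is $\lesssim\mathcal T_A$. This proves (i), and with it the first claim of (ii).

**Constraint (2), with $A$ aligned.** Give source $i$ the deadline test for $c(i)$. After $n$ observations, its *index* is
$$\min\{\tau_c(v_r)+d_r:\ \tau_c(v_r)\le n\}-n.$$
The index drops by at least one with each observation, and it bounds the number of observations still to be taken. At each instant, sample the $K$ unfinished sources of largest index, or all of them if fewer remain.

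Let $\Theta(\sigma)$ be the total number of observations taken at index at least $\sigma$, and let $d$ be the largest initial index. We claim that the stage has length at most
$$\max_{1\le\sigma\le d}\{\sigma+\Theta(\sigma)/K\}.\tag{26}$$
Consider a source that finishes last. If it never waits, it finishes by time $d$. Otherwise let $n$ be the last instant at which it waits, and $\sigma$ its index then. It finishes by time $n+\sigma$. At time $n$, there are $K$ other sources with index at least $\sigma$. Since indices never increase, all $K$ observations at each of the first $n$ instants were taken at index at least $\sigma$. So $Kn\le\Theta(\sigma)$, which proves (26).

Fix $\epsilon>0$ and put $\sigma'=(\sigma-1-C_\epsilon a)^+/(1+\epsilon)$. By (6) and (24), $\sigma'\le Q(y')$ for $\sigma\le d$. For a source in cell $c$, let $r$ be the least integer with $d_r<\sigma$. This source contributes at most $\tau_c(v_r)$ to $\Theta(\sigma)$.

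If $r\ge1$, then $d_{r-1}\ge\sigma$, and (6) gives $n_c(h_c,x_c-v_{r-1})\ge\sigma'$. In all cases, therefore,
$$v_r\le(x_c-H_c(\sigma'))^++x_c/q.$$
Let $\Xi$ be the sum of $|\tau_c(v_r)-v_r/F_c|$ over all sources and all $r\le q$. Then $\mathsf E_A[\Xi]=o(K\mathcal T_A)$. By (25),
$$\Theta(\sigma)\le W(y',\sigma')+CK\mathcal T_A/q+o(K\mathcal T_A)+\Xi,$$
with $C$ independent of $q$. By (26) and (9), the mean length of the stage is at most $(1+\epsilon+C/q+o(1))\mathcal T^\#_A$. Let $\epsilon\to0$ and $q\to\infty$. ∎

### Proof of Corollary 6.2

We may assume $\lambda=O(1)$. Put $h_-=\min_ch_c$, which tends to infinity, and $\mathcal T^-=\max\{W(0,0)/K,Q(0)\}$. Then $\mathcal T^-\ge Mh_-/(CK)$.

Multiply the $L_j$ by a common factor so that $\lambda$ becomes $\sqrt{h_-}$. By (6), the uniform design for the new levels costs $(1+o(1))\mathcal T^-$. Hence $\mathcal T_A\sim\mathcal T^-$, and Theorem 6.2 gives $\bar{\mathcal J}_A\lesssim\mathcal T^-$.

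For the lower bound, return to the original levels and repeat Appendix B with $\sqrt{h_-}$ in place of $a$. Since $L\to\infty$, (13) gives (14) with $e^{Ck}$ on the right. Step 2 then gives $\theta_c\ge-C$ for all cells. Now (17) and (18) with $\sigma=0$ give $W(0,0)\le(1+2\delta)Kt$. Likewise, (17) with $\sigma=t$ and (6) give $Q(0)\le(1+2\delta)t$. For small $\delta$, this contradicts $t\sim(1-\epsilon)\mathcal T^-$. ∎

## Appendix D

### Proof of Theorem 7.1

The two optimal values follow from (10) and Theorem 6.2. Put $m=|A|$ and $n_0=\lfloor0.8\log M\rfloor$. We use the lists and the notation $\ell_i$ of Appendix B. Let $N_i$ be the number of observations of source $i$ up to time $\min\{T,n_0\}$.

Theorem 4.1 and the assumption on $\mathsf E_\emptyset[T]$ imply that $T/\log M\to1.21$ in $\mathsf P_\emptyset$-probability. By (1), with high $\mathsf P_\emptyset$-probability,
$$\sum_iN_i\le0.0122\,M\log M.\tag{27}$$

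Let $Y_1,Y_2,\dots$ be independent likelihood ratios of the anomalous density against the null density, each based on $n_0$ null observations. Then $\mathsf E[Y_1]=1$ and $\mathsf E[Y_1^p]=e^{p(p-1)n_0}$. The von Bahr–Esseen inequality states that $\mathsf E|\sum_l\zeta_l|^p\le2\sum_l\mathsf E|\zeta_l|^p$ for independent centered variables and $1\le p\le2$. With $p=9/8$ and $r\ge M/20$, it gives
$$\mathsf E\Big|\frac1r\sum_{l\le r}Y_l-1\Big|\le Cr^{-1/9}e^{n_0/8}\le CM^{-1/90}.\tag{28}$$

Add uniformly located anomalies one at a time. By (28), each addition changes the joint law of the first $n_0$ entries of all lists by at most $CM^{-1/90}$ in total variation. The event (27) depends only on those entries and on the randomization. Since $mM^{-1/90}\to0$, it also has high probability under $\bar{\mathsf P}_A$.

On (27), at least $0.06M$ sources have $N_i\le0.013\log M$. By the law of large numbers, all but $o_P(M)$ null sources have $\ell_i(n)\le0.014\log M$ for every $n\le0.013\log M$. So with high probability at least $M/20$ null sources have $\ell_i(N_i)\le0.014\log M$. Apply (28), conditionally, to their next $n_0$ entries. With $B$ the true subset, we obtain
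$$Y:=\sum_{i\notin B}e^{-\ell_i(N_i+n_0)}\ge M^{0.986}/40$$
with high $\bar{\mathsf P}_A$-probability.

On the other hand, the change of measure in Step 1 of Appendix B gives
$$\bar{\mathsf E}_A[Y;\,T\le2n_0,\ \Delta=B]\le\binom Mm^{-1}\sum_{|B|=m}\sum_{i\notin B}\mathsf P_{B\cup\{i\}}(\Delta=B)\le\alpha\,\frac{M-m}{m+1}\le M^{0.985}.$$
Hence $\bar{\mathsf P}_A(T\le2n_0)\le40M^{-0.001}+\alpha+o(1)$, which tends to zero. This proves the claim. ∎
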